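# Generic sufficiency of second order optimality conditions in vector optimization over subanalytic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the converse of the second order necessary conditions that Cambini and Martein expressed through tangent sets. The feasible region is any subanalytic set, and the $s$ objectives are $C^\infty$, or $C^2$ and subanalytic. For almost every linear perturbation of the objectives, the necessary conditions are sufficient for local Pareto optimality outside a set of dimension at most $s-2$. If the parabolic condition alone is made strict, they become necessary and sufficient outside a set of dimension at most $s-3$, hence at every feasible point when $s\le2$. Both bounds are attained. No criterion based on the same tangent sets improves the second bound, and that bound fails for general closed sets.

**Keywords** Vector optimization, second order tangent sets, optimality conditions, genericity.

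**AMS 2020 Math. Subj. Class.** 90C29, 90C46, 32B20.

## 1 Introduction

Second order conditions on a general feasible region rest on two objects, the parabolic tangent set and the asymptotic tangent cone [3, 14]. Cambini and Martein [2, Theorems 3.7 and 3.8] used them to give a necessary and a sufficient condition for local Pareto optimality. Their approach was developed further in [1, 8] and, for scalar problems, in [11].

The sufficient conditions of [2, 8, 11] require strict inequalities on both objects. On the asymptotic cone this is a severe demand: in an unconstrained problem with more variables than objectives, no point meets it. If that strictness is removed, however, the condition is no longer sufficient. We ask how often the weakened condition gives a wrong answer.

For one objective, second order sufficient conditions are generically necessary. This goes back to Spingarn and Rockafellar [16], and Drusvyatskiy, Ioffe and Lewis [5] proved it for arbitrary semialgebraic problems under linear perturbations. For several objectives, the generic theory of Smale [15] and Wan [17, 18], surveyed in [9], concerns manifolds, possibly with corners. Wan's necessary and sufficient criterion on an $n$-manifold uses derivatives up to order $\min(n,s)+1$, where $s$ is the number of objectives.

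Here we allow any number of objectives and any subanalytic feasible region. No convexity or constraint qualification is assumed, and the parabolic tangent sets may be empty. The objectives are $C^\infty$, or $C^2$ and subanalytic, or a sum of the two kinds. For almost every linear perturbation we prove the following.

- The necessary conditions of [2] are sufficient outside a set of dimension at most $s-2$, even if the asymptotic condition is omitted (Theorem 4.1).
- With the parabolic condition strict and the asymptotic condition left non-strict, they characterize local Pareto optimality outside a set of dimension at most $s-3$ (Theorem 4.2). For two objectives there are no exceptional points.

The main point is the sufficiency on singular feasible regions. For $s=1$ and semialgebraic data, the results are essentially contained in [5].

Section 2 fixes the notation. Section 3 develops the perturbation method, and Section 4 proves the two theorems. Sections 5 and 6 show, for unconstrained and constrained problems respectively, that the bounds are sharp. Section 6 also shows that no other use of the same tangent sets can do better, and that subanalyticity cannot be dropped from Theorem 4.2.

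## 2 Preliminaries

We use the following notation.

- $e_1,\dots,e_s$ are the unit vectors of $\mathbb R^s$, $\mathbf 1=\sum_i e_i$, and $\Sigma=\{\alpha\in\mathbb R^s_+:\alpha^T\mathbf 1=1\}$.
- $a\asymp b$ means $a=O(b)$ and $b=O(a)$.
- For $E\subseteq\mathbb R^n$, $\dim E\le q$ means that $E$ is covered by countably many smooth submanifolds of dimension at most $q$. For $q<0$ it means $E=\emptyset$.

Let $X\subseteq\mathbb R^n$ be open and let $F:X\to\mathbb R^s$ be $C^2$. We consider the problem
$$P:\quad \max F(x),\quad x\in S\subseteq X .$$

**Definition 2.1** A point $x\in S$ is

- a *local weak Pareto point* if $F(y)-F(x)\notin\operatorname{int}\mathbb R^s_+$ for all $y\in S$ near $x$;
- a *local Pareto point* if $F(y)-F(x)\notin\mathbb R^s_+\setminus\{0\}$ for all $y\in S$ near $x$;
- *strict of order two* (cf. [7]) if, for some $c>0$, $\min_i(F_i(y)-F_i(x))\le-c\|y-x\|^2$ for all $y\in S$ near $x$.

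Let $S'(x)$ be the Bouligand tangent cone. For $d\in S'(x)$, the parabolic tangent set and the asymptotic tangent cone are
$$T_2''(S,x,d)=\{w:\exists\, t_j\downarrow0,\ w_j\to w,\ \ x+t_jd+\tfrac12t_j^2w_j\in S\},$$
$$T_0''(S,x,d)=\{z:\exists\, t_j,r_j\downarrow0,\ z_j\to z,\ \ r_j/t_j\to0,\ t_j^2/r_j\to0,\ \ x+t_jd+r_jz_j\in S\}.$$
The set $D(x)$ of critical directions consists of the nonzero $d\in S'(x)$ for which $F'(x)d$ lies on the boundary of $\mathbb R^s_+$. For such $d$ put $I_d=\{i:F_i'(x)d=0\}$. We consider four conditions.

**(C1)** $F'(x)d\notin\operatorname{int}\mathbb R^s_+$ for all $d\in S'(x)$.

**(C2)** $F'_{I_d}(x)w+F''_{I_d}(x)(d,d)\notin\operatorname{int}\mathbb R_+^{|I_d|}$ for all $d\in D(x)$ and $w\in T_2''(S,x,d)$.

**(C2′)** $F'_{I_d}(x)w+F''_{I_d}(x)(d,d)\notin\mathbb R_+^{|I_d|}$ for all $d\in D(x)$ and $w\in T_2''(S,x,d)$.

**(C3)** $F'_{I_d}(x)z\notin\operatorname{int}\mathbb R_+^{|I_d|}$ for all $d\in D(x)$ and $z\in T_0''(S,x,d)$.

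**Theorem 2.1** ([2, Theorem 3.7]) *Every local Pareto point satisfies (C1), (C2) and (C3).*

**Remark 2.1** A point that is strict of order two is a local Pareto point, and it also satisfies (C2′). Indeed, a violation of (C2′) gives feasible points $y_j=x+t_jd+\frac12t_j^2w_j$ with $F_i(y_j)-F_i(x)\ge-o(t_j^2)$ for every $i$.

**Remark 2.2** Theorem 3.8 of [2] assumes (C1), (C2′), and (C3) with "int" deleted. Since $0\in T_0''(S,x,d)$, the last requirement has to be restricted, as in [8], to nonzero $z\perp d$. Even then it is restrictive. If $S$ is open, $n>s$ and (C1) holds, then $\ker F'(x)$ contains two nonzero orthogonal vectors $d,z$, and the requirement fails.

Our standing assumption is the following.

**(H)** $S$ is a subanalytic subset of $X$, and $F=F^0+G$, where $F^0$ is $C^2$ and subanalytic and $G$ is $C^\infty$.

For $A\in\mathbb R^{s\times n}$ we write $F_A(x)=F(x)+Ax$, and $P_A$ denotes problem $P$ with objective $F_A$.

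We say *definable* for globally subanalytic and use these standard facts [4].

- Sets described by first order formulas from definable data are definable.
- A definable set has a finite partition into definable analytic manifolds, on each of which a given definable map is analytic.
- A definable subset with empty interior in a definable manifold has a closure of smaller dimension.
- Definable choice and curve selection hold, and a bounded definable function of one variable has one-sided limits.

To *shrink* a definable analytic manifold $C$ is to replace it by a nonempty definable open subset. By shrinking we can make a definable map analytic, or bound a positive definable function away from zero. We also need Puiseux's theorem with parameters, in the following form.

**Theorem 2.2** (Pawłucki [12]) *Let $f$ be bounded and definable on $C\times(0,\delta)$. After shrinking $C$ and decreasing $\delta$, either $f\equiv0$, or $f(\lambda,t)=t^\beta u(\lambda,t^{1/N})$. Here $\beta\ge0$ is rational, $N$ is a positive integer, and $u$ is analytic and nowhere zero on $C\times(-\delta^{1/N},\delta^{1/N})$.*

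In both cases $\partial_\lambda f=O(|f|)$ and $\partial_tf=O(|f|/t)$ as $t\downarrow0$.

## 3 Perturbed problems: a general approach

Our assertions are local, and null sets and dimension bounds are preserved by countable unions. We may therefore assume that $X$ is an open ball, that $S$ and $F^0$ are definable, and that $F^0$ is Lipschitz. We may also assume that $S$ is closed in $X$. Taking the closure changes neither the tangent sets, nor weak Pareto optimality, nor strictness of order two, and Pareto optimality lies between the last two properties.

Partition $S$ into finitely many definable analytic manifolds $M$, called strata, on each of which $F^0$ is analytic. Fix an even integer $k\ge s+2$, and let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^s$ of degree at most $k$.

A *marked problem* is a pair $\lambda=(x,R)\in S\times\mathcal P$. We set
$$\Phi_\lambda=F^0+R,\qquad \Delta_\lambda(y)=\Phi_\lambda(y)-\Phi_\lambda(x),\qquad m_\lambda(y)=\min_i\Delta_{\lambda,i}(y).$$
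We say that $\lambda$ has one of the properties of Section 2 if $x$ has it for the objective $\Phi_\lambda$. If $x\in M$, then $L_\lambda$ denotes the restriction of $\Phi_\lambda'(x)$ to $T_xM$. Since $T_xM\subseteq S'(x)$, condition (C1) and separation give an $\alpha\in\Sigma$ with $\alpha^TL_\lambda=0$. In particular, (C1) implies $\mathbf 1\notin\operatorname{Im}L_\lambda$.

Let $G_x$ be the Taylor polynomial of $G$ of order $k$ at $x$, and put
$$J(x,A)=(x,R),\qquad R(y)=G_x(y)+Ay-\|y-x\|^k\mathbf 1 .$$
Then
$$F_A(y)-\Phi_{J(x,A)}(y)=\|y-x\|^k(\mathbf 1+o(1)).\tag{3.1}$$
As $k\ge4$, each of (C1), (C2), (C2′), (C3) and strictness of order two holds for $F_A$ at $x$ if and only if it holds for $J(x,A)$. Moreover, if $x$ is a local weak Pareto point of $P_A$, then $J(x,A)$ is one too.

**Definition 3.1** Let $C\subseteq M\times\mathcal P$ be a nonempty definable analytic manifold, and let $\lambda=(x,R)\in C$. A vector $(\xi,Q)\in T_\lambda C$ is a *lift* of $B\in\mathbb R^{s\times n}$ if
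$$Q(y)=Q(x)+B(y-x)+O(\|y-x\|^{s+1}).$$
Let $T^0_\lambda$ be the space of first components $\xi$ of the lifts of $0$, and let $V_\lambda=L_\lambda T^0_\lambda$. The point $\lambda$ is *$q$-free* if every $B$ has a lift and $\dim T^0_\lambda\ge q$. If all points of $C$ are $q$-free, $C$ is a *$q$-free family*.

The first lemma is a variant of the usual Sard argument for parametric transversality (compare [6]).

**Lemma 3.1** *Let $\mathcal B$ be a definable set of marked problems that contains no $q$-free family. Then, for almost every $A$,*
$$\dim\{x\in S:J(x,A)\in\mathcal B\}\le q-1 .$$

**Proof** Partition $\mathcal B$ into definable analytic manifolds, each contained in some $M\times\mathcal P$. In each of them the $q$-free points form a definable set with empty interior. Remove the closure of this set and treat the removed part in the same way. By induction on the dimension, $\mathcal B$ is a finite union of manifolds without $q$-free points. Fix one of them, $C\subseteq M\times\mathcal P$.

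The derivative of $J$ in a direction $(\xi,B)$ is $(\xi,Q)$ with $Q(y)=By+O(\|y-x\|^{k-1})$. When this vector is tangent to $C$, it is a lift of $B$.

Cover $C$ by countably many open sets, in each of which $C$ is the zero set of a submersion $\theta$. Put $f=\theta\circ J$, defined on an open subset of $M\times\mathbb R^{s\times n}$. For a set $\Gamma$ of components of $f$, let $Z_\Gamma$ be the manifold on which $f_\Gamma=0$ and $f_\Gamma'$ is onto. By Sard's theorem, almost every $A$ is a regular value of all the projections $Z_\Gamma\to\mathbb R^{s\times n}$.

Take such an $A$, and let $\lambda=J(x,A)\in C$. Choose $\Gamma$ so that the rows of $f'_\Gamma(x,A)$ form a basis of the row space of $f'(x,A)$. Then $(x,A)\in Z_\Gamma$, and the tangent space of $Z_\Gamma$ there consists of the directions that $J'$ maps into $T_\lambda C$. By regularity every $B$ has a lift, so $\dim T^0_\lambda\le q-1$. The fibre of $Z_\Gamma$ over $A$ is a manifold whose tangent space at $x$ lies in $T^0_\lambda$. Since only countably many fibres occur, the assertion follows. □

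Let $\lambda=(x,R)$ be a point at which every matrix has a lift. Consider functions $y(t)\to x$, $\alpha(t)\in\Sigma$ and $0<\varepsilon(t)\to0$, as $t\downarrow0$. We call $(y,\alpha)$ an *$\varepsilon$-arc* if
$$\alpha^TB(y-x)=\alpha^TL_\lambda\xi+O(\varepsilon)\quad\text{for every }B\text{ and every lift }(\xi,Q)\text{ of }B.\tag{3.2}$$

For $c\in\mathbb R^n$, choose an $s\times s$ matrix $N_c$ whose $i$-th column is $L_\lambda\xi$ for some lift $(\xi,Q)$ of $e_ic^T$. We make the choice linear in $c$. On an $\varepsilon$-arc we have $\alpha^TN_c=c^T(y-x)\,\alpha^T+O(\varepsilon)$. Iterating this, and also using (3.2) with $B=0$, we obtain
$$\alpha^TN_c^j\mathbf 1=\big(c^T(y-x)\big)^j+O(\varepsilon)\quad(j\ge0),\qquad \alpha^Tv=O(\varepsilon)\quad(v\in V_\lambda).\tag{3.3}$$
Reaching higher powers from linear perturbations by repeated multiplication is an idea from Mather's work on generic projections [10].

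**Lemma 3.2** *Let $C$ be a $q$-free family whose members satisfy (C1). After shrinking $C$, for every $\lambda\in C$ the map $L_\lambda$ is injective on $T^0_\lambda$, and $V_\lambda$ contains none of $e_1,\dots,e_s$.*

**Proof** Fix $v\in\{0,e_1,\dots,e_s\}$. It suffices to show that the definable set of $\lambda$ for which some nonzero $\xi\in T^0_\lambda$ has $L_\lambda\xi=v$ has empty interior. Suppose it does not. After shrinking, there is an analytic vector field $(\xi^0_\lambda,Q^0_\lambda)$ on $C$, consisting of lifts of $0$, with $\xi^0_\lambda\ne0$ and $L_\lambda\xi^0_\lambda=v$. There is also an analytic map $\bar\alpha:C\to\Sigma$ with $\bar\alpha(\lambda)^TL_\lambda=0$.

Let $\lambda_t=(y(\lambda,t),R_t)$ be the integral curve starting at $\lambda=(x,R)$. The derivative of the polynomial $Q^0_{\lambda_\tau}$ vanishes to order $s$ at $y(\lambda,\tau)$. Therefore
$$(R_t-R)'(y(\lambda,t))=\int_0^t(Q^0_{\lambda_\tau})'(y(\lambda,t))\,d\tau=O(t^{s+1}).\tag{3.4}$$
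It follows that the analytic function $h(\lambda,t)=\Delta_\lambda(y(\lambda,t))$ satisfies $\partial_th=v+O(t^{s+1})$. Thus $h=tv+O(t^{s+2})$ for every $\lambda$.

Differentiate $h$ with respect to $\lambda$ along a lift $(\xi,Q)$ of $B$. This gives
$$Q(y)-Q(x)+\Phi_\lambda'(y)\dot y-L_\lambda\xi=O(t^{s+2}),$$
where $\dot y\in T_yM$ is bounded. Put $\alpha(t)=\bar\alpha(\lambda_t)$. By (3.4), $\alpha^T\Phi'_\lambda(y)\dot y=O(t^{s+1})$. Hence $(y,\alpha)$ is a $t^{s+1}$-arc.

For $c=\xi^0_\lambda$ we have $c^T(y-x)\asymp t$. By (3.3), the $s+1$ vectors $\mathbf 1,N_c\mathbf 1,\dots,N_c^s\mathbf 1$ are then linearly independent in $\mathbb R^s$, which is impossible. □

Suppose now that $C$ has been shrunk as in Lemma 3.2 and that $q\ge s-2$. For $\lambda\in C$ put
$$\sigma=s-\dim V_\lambda=s-\dim T^0_\lambda\in\{1,2\}.$$
Let $\omega$ span $(V_\lambda+\mathbb R\mathbf 1)^\perp$, with $\omega=0$ if $\sigma=1$. Define $d_\lambda\in\mathbb R^n$ by
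$$c^Td_\lambda=\omega^TN_c\mathbf 1\qquad(c\in\mathbb R^n).$$
The next lemma says that, up to $O(\varepsilon)$, all $\varepsilon$-arcs follow this one direction.

**Lemma 3.3** *In this situation, let $(y,\alpha)$ be an $\varepsilon$-arc with $y,\alpha,\varepsilon$ definable. There is a definable scalar function $a(t)\to0$ such that*
$$\alpha=\alpha(0)+a\,\omega+O(\varepsilon),\qquad y-x=a\,d_\lambda+O(\varepsilon),\qquad \|y-x\|^\sigma=O(\varepsilon).$$
*If $\varepsilon=\varepsilon_0+\|y-x\|^{s+1}$, then $\varepsilon=O(\varepsilon_0)$.*

**Proof** The limit $\alpha(0)$ exists and, by (3.3), is orthogonal to $V_\lambda$. The difference $\alpha-\alpha(0)$ is orthogonal to $\mathbf 1$, and its product with each vector of $V_\lambda$ is $O(\varepsilon)$. This gives the first relation.

By (3.3) with $j=1$,
$$c^T(y-x)=\alpha(0)^TN_c\mathbf 1+a\,c^Td_\lambda+O(\varepsilon).$$
Letting $t\downarrow0$ shows that the constant term is zero. This gives the second relation.

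The third relation is clear if $y-x=O(\varepsilon)$, which is always the case when $\sigma=1$. Otherwise, by definability, $\varepsilon=o(\|y-x\|)$. Then $d_\lambda\ne0$ and $|a|\asymp\|y-x\|\asymp|d_\lambda^T(y-x)|$. By (3.3) with $j=2$, there are constants $k_0,k_1$ such that
$$\big(d_\lambda^T(y-x)\big)^2=k_0+k_1a+O(\varepsilon).$$
Letting $t\downarrow0$ gives $k_0=0$. Dividing by $a$ and letting $t\downarrow0$ gives $k_1=0$. Thus $\|y-x\|^2=O(\varepsilon)$.

Finally $\sigma\le s$, so $\|y-x\|^{s+1}=o(\varepsilon)$. This proves the last assertion. □

We shall obtain $\varepsilon$-arcs by maximizing $m_\lambda$ at a prescribed distance, either from $x$ or from its stratum.

Near any of its points, and after a permutation of the coordinates $y=(y',y'')$, the stratum $M$ is the graph of a definable analytic map $y''=\varphi(y')$. Put
$$\pi(y)=(y',\varphi(y')),\qquad g(y)=y''-\varphi(y').$$
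To *choose a box* for $C$ is to take a small closed box $\Omega\subset X$ around the marked point of some member, with $\pi(\Omega)\subseteq M$, and to shrink $C$ so that all its marked points lie in $\operatorname{int}\Omega$. The diameter of $\Omega\cup\pi(\Omega)$ can be made arbitrarily small.

**Lemma 3.4** *Let $C$ be a $q$-free family. Let $\psi(\lambda,t)$ be the maximum of $m_\lambda$ on one of the sets*
$$\text{(a)}\ \ \{y\in S:\|y-x\|=t\},\qquad\qquad\text{(b)}\ \ \{y\in S\cap\Omega:\|g(y)\|=t\}.$$
*Assume that, for each $\lambda$, this set is nonempty for all small $t>0$. After shrinking $C$, the function $\psi$ has the form given in Theorem 2.2 on some $C\times(0,\delta)$, and there is an analytic definable maximizer $y(\lambda,t)$ with the following property. For each $\lambda$ there is a definable $\alpha(t)\in\Sigma$ such that:*

*i) for each $i$, either $\alpha_i\equiv0$ or $\Delta_{\lambda,i}(y)\equiv\psi$;*

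*ii) (3.2) holds with $\varepsilon=|\psi|/t+\|y-x\|^{s+1}$ in case (a), and with $\varepsilon=|\psi|+\|y-x\|^{s+1}$ in case (b).*

**Proof** After shrinking, the maximum is attained on some $C\times(0,\delta)$. Choose a definable maximizer and put $h(\lambda,t)=\Delta_\lambda(y(\lambda,t))$. Apply Theorem 2.2 to $\psi$, to the coordinates of $y$ and to the functions $h_i-\psi$. All of them become analytic, and the set $I=\{i:h_i=\psi\}$ becomes independent of $(\lambda,t)$.

Fix $\lambda=(x,R)$ and $t$. Let $\rho(y)=\|y-x\|$ in case (a) and $\rho(y)=\|g(y)\|$ in case (b). For $\mu=(x_\mu,R_\mu)\in C$ near $\lambda$, the definition of $\psi$ gives
$$\min_i\Big[\Delta_{\lambda,i}(y(\mu,t))-\psi\big(\lambda,\rho(y(\mu,t))\big)\Big]\le0,$$
with equality at $\mu=\lambda$. The functions in brackets are $C^1$ in $\mu$. So some convex combination of the gradients of those with $i\in I$ vanishes at $\lambda$. Choose its coefficients $\alpha(t)$ definably, with $\alpha_i=0$ for $i\notin I$. This gives i).

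Let a dot denote differentiation in $\mu$, at $\lambda$, along a lift $(\xi,Q)$ of $B$. From
$$\Delta_\lambda(y(\mu,t))=h(\mu,t)+\Phi_\mu(x_\mu)-\Phi_\lambda(x)-(R_\mu-R)(y(\mu,t))$$
we see that the left side has derivative $\dot h+L_\lambda\xi+Q(x)-Q(y)$. Since $\alpha^T\dot h=\dot\psi$, we get
$$\alpha^T(Q(y)-Q(x))=\alpha^TL_\lambda\xi+\dot\psi-\dot\rho\,\partial_t\psi ,$$
where $\dot\rho$ is the derivative of $\rho(y(\mu,t))$.

In case (b), $\dot\rho=0$. In case (a), differentiating $\|y(\mu,t)-x_\mu\|=t$ gives $\dot\rho=(y-x)^T\xi/t$, which is bounded. Now ii) follows from $\dot\psi=O(|\psi|)$, $\partial_t\psi=O(|\psi|/t)$ and the definition of a lift. □

## 4 Necessary and sufficient second order optimality conditions

We first look at a marked problem $\lambda=(x,R)$ on its own stratum. Put
$$\chi(u)=(x'+u,\varphi(x'+u)),\qquad f=\Delta_\lambda\circ\chi .$$
Derivatives of $\chi$ and $f$ are taken at $0$. For $b\neq0$ and any $c$, the feasible arc $\chi(tb+\frac12t^2c)$ yields $d=\chi'b\in S'(x)$ and $w=\chi'c+\chi''(b,b)\in T_2''(S,x,d)$. By the chain rule,
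$$\Phi_\lambda'(x)d=f'b,\qquad \Phi'_\lambda(x)w+\Phi''_\lambda(x)(d,d)=f'c+f''(b,b).\tag{4.1}$$
The next lemma is essentially [2, Theorem 4.4], read in this chart.

**Lemma 4.1** *Suppose that $\lambda$ satisfies (C1), and satisfies (C2′) for the pairs $(d,w)$ in (4.1). Then*
$$m_\lambda(y)<0\quad\text{for all }y\in M\setminus\{x\}\text{ near }x.\tag{4.2}$$

**Proof** Otherwise there are $u_j\to0$ with $f(u_j)\ge0$, $t_j=\|u_j\|>0$ and $u_j/t_j\to b$. Then $f'b\ge0$, so $d=\chi'b$ is critical by (C1). Taylor's formula gives
$$f'_{I_d}(2u_j/t_j^2)+f''_{I_d}(b,b)\ge-o(1).$$
The cone $\operatorname{Im}f'_{I_d}+\mathbb R_+^{|I_d|}$ is polyhedral, hence closed, so it contains $f''_{I_d}(b,b)$. By (4.1) this contradicts (C2′). □

The next proposition is the key to sufficiency. It shows that, in a free family, an improvement away from the stratum is detected by the tangent sets.

**Proposition 4.1** *Let $C$ be an $(s-2)$-free family whose members satisfy (C1) and (4.2) and are not local weak Pareto points. Then some point of $C$ is not $(s-1)$-free and violates (C2) or (C3).*

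**Proof** Shrink $C$ as in Lemma 3.2, and so that (4.2) holds within a radius independent of $\lambda$. Choose a box such that the diameter of $\Omega\cup\pi(\Omega)$ is less than this radius. If $\ell$ is a Lipschitz constant of $m_\lambda$, then
$$m_\lambda(y)\le m_\lambda(\pi(y))+\ell\|g(y)\|\le\ell\|g(y)\|\qquad(y\in S\cap\Omega).$$
By curve selection, there is a feasible arc tending to $x$ on which $m_\lambda>0$, and hence $g\neq0$. So Lemma 3.4(b) applies, and $0<\psi(\lambda,t)\le\ell t$ for small $t$.

Fix $\lambda$. At a cluster point of the maximizers $y(t)$, as $t\downarrow0$, we have $g=0$ and $m_\lambda=0$. Hence $y(t)\to x$ by (4.2). Lemma 3.3 now gives, with $d=d_\lambda$,
$$y-x=a\,d+O(\psi),\qquad\|y-x\|^\sigma=O(\psi).$$
Recall also that $\Delta_\lambda(y)\ge\psi\mathbf 1$.

If $y-x=O(\psi)$, then $(y-x)/\psi$ tends to a vector $z\in S'(x)$ with $\Phi_\lambda'(x)z\ge\mathbf 1$. This contradicts (C1). Therefore $\sigma=2$, so that $\lambda$ is not $(s-1)$-free. Moreover $d\ne0$, $\psi=o(a)$ and $a^2=O(\psi)$.

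Changing the signs of $a$ and $d$ if necessary, we may assume $a>0$. By definability there are $z\in\mathbb R^n$ and $\theta\ge0$ such that
$$y=x+ad+\psi z+o(\psi),\qquad a^2/\psi\to\theta .$$
Taylor's formula gives
$$a\,\Phi_\lambda'(x)d+\psi\,\Phi_\lambda'(x)z+\tfrac12a^2\Phi_\lambda''(x)(d,d)+o(\psi)\ge\psi\mathbf 1 .$$
Thus $d\in S'(x)$ and $\Phi'_\lambda(x)d\ge0$, so $d$ is critical by (C1). For $i\in I_d$, division by $\psi$ gives
$$\Phi'_{\lambda,i}(x)z+\tfrac\theta2\,\Phi''_{\lambda,i}(x)(d,d)\ge1 .$$
If $\theta=0$, then $z\in T_0''(S,x,d)$ and (C3) fails. If $\theta>0$, then $2z/\theta\in T_2''(S,x,d)$ and (C2) fails. □

To pass from weak optimality to Pareto optimality, and to obtain the necessity of (C2′), we need a companion statement.

**Proposition 4.2** *No $(s-2)$-free family consists of local weak Pareto points that are not strict of order two.*

**Proof** Suppose that $C$ is such a family. Its members satisfy (C1), so we may shrink it as in Lemma 3.2. No marked point is isolated in $S$, so Lemma 3.4(a) applies by curve selection. By assumption, $\psi\le0$ for small $t$, and $\psi=o(t^2)$. Thus $\varepsilon=o(t)$.

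Lemma 3.3 gives $t^\sigma=O(|\psi|/t)$. Consequently, for every $\lambda$,
$$\sigma=2,\qquad \psi<0\ \text{ on }(0,\delta),\qquad t^3=O(|\psi|).\tag{4.3}$$
Also $y-x=ad+o(t)$ with $d=d_\lambda$. Hence $d\ne0$ and $|a|\asymp t$.

*Step 1. For every $\lambda$,*
$$\Delta_\lambda(y(t))=o(t^2),\qquad\mathbb R^s=\operatorname{Im}L_\lambda\oplus\mathbb R\mathbf 1.\tag{4.4}$$

The vectors $\alpha(0)$ and $\omega$ are independent and orthogonal to $V_\lambda$, so $V_\lambda=\{\alpha(0),\omega\}^\perp$. Suppose that $\alpha_i\equiv0$. Then the relation $\alpha=\alpha(0)+a\omega+o(t)$ gives $\alpha_i(0)=\omega_i=0$. So $e_i\in V_\lambda$, contrary to Lemma 3.2. By Lemma 3.4 i), therefore, $\Delta_\lambda(y)=\psi\mathbf 1=o(t^2)$.

Next, $N_d\mathbf 1\in\operatorname{Im}L_\lambda$ and $\omega^TN_d\mathbf 1=\|d\|^2\neq0$. So $\operatorname{Im}L_\lambda$ strictly contains $V_\lambda$. Since it does not contain $\mathbf 1$, (4.4) follows.

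*Step 2. Choose a box of diameter less than $\delta$. Then $g(y(t))=o(t^2)$ for some $\lambda$.*

Suppose not. Then, for every $\lambda$, the function $\tau(t)=\|g(y(t))\|$ is at least a positive multiple of $t^2$. So Lemma 3.4(b) applies. Denote its maximum and maximizer by $\tilde\psi(\tau)$ and $\tilde y(\tau)$, and fix $\lambda$. We have
$$\psi(t)\le\tilde\psi(\tau(t))<0,\tag{4.5}$$
and therefore $\tilde\psi(\tau)=o(\tau)$. Since $m_\lambda<0$ on $(S\cap\Omega)\setminus\{x\}$, it follows that $\tilde y\to x$.

Lemma 3.3 gives, with the same vector $d$,
$$\tilde y-x=\tilde a\,d+O(|\tilde\psi|),\qquad\tilde a^2=O(|\tilde\psi|).$$
Hence
$$\tau=\|g(\tilde y)\|=|\tilde a|\,\|g'(x)d\|+o(\tau).$$
This forces $g'(x)d\ne0$ and $|\tilde a|\asymp\tau$, so that $\tau^2=O(|\tilde\psi(\tau)|)$. But $g'(x)d\neq0$ also gives $\tau(t)\asymp t$. Then (4.5) gives $\tilde\psi(\tau)=o(\tau^2)$, a contradiction.

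*Step 3.* Take $\lambda$ as in Step 2 and write $\pi(y(t))=\chi(u(t))$. Then $u(t)/t\to b\neq0$, and $f(u(t))=o(t^2)$ by (4.4). Thus
$$f'u(t)+\tfrac12t^2f''(b,b)=o(t^2).$$
It follows that $f'b=0$ and that $f'c+f''(b,b)=0$ for some $c$. Since $f$ is analytic, $f(tb+\frac12t^2c)=t^3v+O(t^4)$ for some $v\in\mathbb R^s$.

By (4.4), there are $c'$ and $\theta$ with $v+f'c'=\theta\mathbf 1$. Then
$$f(tb+\tfrac12t^2c+t^3c')=\theta t^3\mathbf 1+O(t^4)$$
for $t$ of either sign. Weak Pareto optimality forces $\theta=0$. We have found feasible points at distance $\asymp|t|$ from $x$ at which $m_\lambda=O(t^4)$. This contradicts (4.3). □

We can now prove the converse of Theorem 2.1.

**Theorem 4.1** *Consider problem $P$ under assumption (H). For almost every $A\in\mathbb R^{s\times n}$ there is a set $E\subseteq S$, with $\dim E\le s-2$, that has the following property. If $x\in S\setminus E$ and $F_A$ satisfies (C1) and (C2) at $x$, then $x$ is a local Pareto point of $P_A$, strict of order two.*

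**Proof** Let $\mathcal B_1$ be the set of marked problems that are local weak Pareto points but are not strict of order two. Let $\mathcal B_2$ be the set of those that satisfy (C1) and (C2) but are not local weak Pareto points. Both sets are definable. By (3.1) we may take
$$E=\{x:J(x,A)\in\mathcal B_1\cup\mathcal B_2\}.$$
In view of Lemma 3.1 and Proposition 4.2, it remains to show that $\mathcal B_2$ contains no $(s-1)$-free family.

Let $C$ be such a family, shrunk as in Lemma 3.2. Then $\operatorname{Im}L_\lambda=V_\lambda$ is a hyperplane, and
$$T_xM=T^0_\lambda\oplus\ker L_\lambda .$$
The normal $\alpha=\alpha(\lambda)\in\Sigma$ of this hyperplane is unique and depends analytically on $\lambda$. All its components are positive, because no $e_i$ lies in $V_\lambda$.

Fix $\lambda$, identify $T_xM$ with the chart space by means of $\chi'$, and put $H=\alpha^Tf''$. Differentiate the identity $\alpha(\lambda)^TL_\lambda=0$, in this fixed chart, along a lift $(\xi,Q)$ of $B$. Since $Q'(x)=B$, we obtain
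$$H(\xi,b)+\alpha^TBb=0\qquad(b\in\ker L_\lambda).\tag{4.6}$$

We claim that $H$ is nondegenerate on $\ker L_\lambda$. Let $b\in\ker L_\lambda$ be $H$-orthogonal to $\ker L_\lambda$. By (4.6) with $B=0$, it is also $H$-orthogonal to $T^0_\lambda$, hence to all of $T_xM$. Then (4.6) gives $\alpha^TBb=0$ for every $B$, so $b=0$.

Every nonzero $b\in\ker L_\lambda$ is a critical direction with $I_b=\{1,\dots,s\}$. Since $\operatorname{Im}f'=\alpha^\perp$, there is $c$ with $f'c+f''(b,b)=H(b,b)\mathbf 1$. By (4.1) and (C2), $H(b,b)\le0$. Being nondegenerate, $H$ is negative definite on $\ker L_\lambda$.

Since $\alpha$ is strictly positive, every critical direction $b\in T_xM$ lies in $\ker L_\lambda$. For such $b$ and every $c$,
$$\alpha^T(f'c+f''(b,b))=H(b,b)<0 .$$
So Lemma 4.1 applies, and every member of $C$ satisfies (4.2). By Proposition 4.1, some point of $C$ is not $(s-1)$-free, a contradiction. □

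Making the parabolic condition strict and adding the non-strict asymptotic condition lowers the dimension of the exceptional set by one.

**Theorem 4.2** *Consider problem $P$ under assumption (H). For almost every $A\in\mathbb R^{s\times n}$ there is a set $E\subseteq S$, with $\dim E\le s-3$, such that the following are equivalent for every $x\in S\setminus E$:*

*i) $F_A$ satisfies (C1), (C2′) and (C3) at $x$;*

*ii) $x$ is strict of order two for $P_A$;*

*iii) $x$ is a local Pareto point of $P_A$;*

*iv) $x$ is a local weak Pareto point of $P_A$.*

**Proof** Let $\mathcal B_1$ be as above. Let $\mathcal B_3$ be the definable set of marked problems that satisfy (C1), (C2′) and (C3) but are not local weak Pareto points. Its members satisfy (C2), and they satisfy (4.2) by Lemma 4.1. By Propositions 4.1 and 4.2, neither $\mathcal B_3$ nor $\mathcal B_1$ contains an $(s-2)$-free family. Lemma 3.1 shows that, for almost every $A$, the set
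$$E=\{x:J(x,A)\in\mathcal B_1\cup\mathcal B_3\}$$
has $\dim E\le s-3$.

Let $x\in S\setminus E$. If i) holds, then $J(x,A)$ is a local weak Pareto point, because $J(x,A)\notin\mathcal B_3$. If iv) holds, the same is true by (3.1). In either case $J(x,A)$ is strict of order two, because $J(x,A)\notin\mathcal B_1$. By (3.1), ii) follows.

Conversely, ii) implies iii) and iv) by definition, and it implies i) by Theorem 2.1 and Remark 2.1. □

**Corollary 4.1** *Assume (H) and $s\le2$. For almost every $A$, the local Pareto points of $P_A$ are exactly the feasible points at which $F_A$ satisfies (C1), (C2′) and (C3). If $S$ and $F$ are semialgebraic, then for almost every $A$ only finitely many other points satisfy (C1) and (C2).*

**Proof** The set $E$ of Theorem 4.2 is empty. The points in the second assertion form a semialgebraic set, which is countable by Theorem 4.1 and therefore finite. □

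**Remark 4.1** The perturbation cannot be omitted, even for $s=1$. The function $x^3$ on $\mathbb R$ satisfies (C1) and (C2) at $0$. On the curve $\{(v^3,v^4,v^5):v\ge0\}$, the third coordinate satisfies (C1), (C2′) and (C3) at $0$. Neither point is a local maximum.

## 5 The exceptional sets for unconstrained problems

On an open set, the two bounds are attained by the cusp and the swallowtail of singularity theory. In both examples $S=\mathbb R^s$, with coordinates $(p_1,\dots,p_{s-1},u)$, and
$$F_i=p_i\quad(i<s),\qquad F_s=-\sum_{i<s}p_i+\phi(p,u).$$

For small $A$ we use the linear coordinates $z_i=F_{A,i}$ $(i<s)$ and $u$, and write $F_{A,s}=K(z,u)$. Near the origin $K_{z_i}<0$.

At a point near the origin with $K_u=0$, the strictly positive vector $\alpha=(-K_z,1)$ satisfies $\alpha^TF_A'=0$. So (C1) and (C3) hold there. The critical directions are the nonzero multiples of $d=\partial/\partial u$, and $F_A''(d,d)=K_{uu}e_s$. If also $K_{uu}=0$, then (C2) holds, while (C2′) fails for $w=0$.

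**Example 5.1** Let $s\ge2$ and $\phi=p_1u+u^3$. For $A=0$, the Jacobian of $(K_u,K_{uu})$ with respect to $(z_1,u)$ is invertible at the origin. So, for every small $A$, the equations $K_u=K_{uu}=0$ define a manifold of dimension $s-2$ near the origin. Its points satisfy (C1), (C2) and (C3). They are not local Pareto points, because $K_{uuu}\neq0$. The bound of Theorem 4.1 is therefore sharp, even if (C3) is added.

**Example 5.2** Let $s\ge3$ and $\phi=p_1u+p_2u^2-u^4$. For every small $A$, the equations $K_u=K_{uu}=K_{uuu}=0$ can be solved in the same way for $(z_1,z_2,u)$. They define a manifold of dimension $s-3$. Since $K_{uuuu}<0$ and $K_{z_i}<0$, its points are local Pareto points, and (C2′) fails at each of them. The bound of Theorem 4.2 is therefore sharp for the implication iii) ⇒ i).

## 6 The exceptional sets for constrained problems

Assumption (H) covers every region defined by finitely many analytic or semialgebraic constraints. On such regions the bound $s-3$ is also sharp for the implication i) ⇒ iii). The reason is that the tangent sets do not carry enough information.

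**Theorem 6.1** *Let $s\ge3$. There are closed semialgebraic sets $S_+,S_-\subset\mathbb R^{s+2}$ and a quadratic map $F$ with the following property. For every small $A$ there is an affine space $Z\subseteq S_+\cap S_-$ of dimension $s-3$ such that, at each $x\in Z$:*

*i) $S_+$ and $S_-$ have the same Bouligand cone, and the same sets $T_2''$ and $T_0''$ in every direction;*

*ii) $F_A$ satisfies (C1), (C2′) and (C3) on both sets;*

*iii) $x$ is a local Pareto point of $F_A$ on $S_-$, but not on $S_+$.*

**Proof** Use coordinates $(p,b)\in\mathbb R^{s-1}\times\mathbb R^3$, and put
$$S_\pm=\{(p,v^3,v^4,\pm v^5):p\in\mathbb R^{s-1},\ v\ge0\},$$
$$F_i=p_i\quad(i<s),\qquad F_s=-\sum_{i<s}p_i+p_1b_1+p_2b_2+b_3 .$$
For small $A$, the linear map $Lp=F_A(p,0)$ is injective, and $\alpha^TL=0$ for a strictly positive vector $\alpha$ with $\alpha_s=1$. Hence
$$\alpha^TF_A(p,b)=(p_1+c_1)b_1+(p_2+c_2)b_2+(1+c_3)b_3,$$
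where the constants $c_j=c_j(A)$ are small. Let
$$Z=\{(p^*,0):p_1^*=-c_1,\ p_2^*=-c_2\},$$
and fix $x=(p^*,0)\in Z$.

i) On $S_\pm$ we have $b_2=o(b_1)$ and $b_3=o(b_2)$ as $v\downarrow0$. So every tangent direction $d$ has zero $b_2$- and $b_3$-components, and every element of $T_2''$ or $T_0''$ has zero $b_3$-component. The reflection $b_3\mapsto-b_3$ exchanges $S_+$ and $S_-$ and fixes all these vectors. This proves i).

ii) The functional $\alpha^TF_A'(x)$ is a multiple of the coordinate $b_3$. It therefore vanishes on $S_\pm'(x)$ and on $T_0''$. This gives (C1), shows that $F_A'(x)d=0$ for every critical $d$, and then gives (C3). Since $L$ is injective, a critical $d$ has a positive $b_1$-component. Feasible points $x+td+o(t)$ then have $b_2\asymp t^{4/3}$. So $T_2''(S_\pm,x,d)=\emptyset$, and (C2′) holds.

iii) For $y\in S_\pm$ near $x$, put $\Delta=F_A(y)-F_A(x)$. Then $\Delta=L(p-p^*)+O(v^3)$. If $p-p^*=O(v^3)$, then
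$$\alpha^T\Delta=\pm(1+c_3)v^5+O(v^6).\tag{6.1}$$
Suppose that $\Delta\ge0$. Since $\alpha$ is strictly positive, $\alpha^TL=0$ and $L$ is injective, we get $p-p^*=O(v^3)$. On $S_-$, (6.1) then forces $v=0$, and so $y=x$.

On $S_+$, for small $v>0$, solve the linear equations $\Delta_1=\dots=\Delta_{s-1}=0$ for $p$. The solution has $p-p^*=O(v^3)$, and (6.1) gives $\Delta_s>0$. □

Consequently, every criterion that depends only on the objective and on these three tangent sets gives a wrong answer at each point of $Z$, for $S_+$ or for $S_-$. No such criterion satisfies Theorem 4.2 with a bound smaller than $s-3$.

**Remark 6.1** Condition (C3) cannot be omitted from Theorem 4.2. For $s\geq 2$, take $S=\{(p,v^2,v^3):v\ge0\}$, $F_i=p_i$ $(i<s)$ and $F_s=-\sum p_i+p_1b_1+b_2$. The computation above gives, for every small $A$, an affine space of dimension $s-2$ on which (C1) and (C2′) hold and no point is a local Pareto point.

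Finally, we show that Theorem 4.2 does not extend to arbitrary closed sets, even for two linear objectives.

**Example 6.1** Let $\theta=(\theta_1,\theta_2):\mathbb R\to[-1,1]^2$ be onto and Hölder continuous with exponent $1/2$, for instance Peano's curve [13], rescaled and extended by constants. Consider the closed set
$$S=\{(p,\ v^3,\ v^4,\ \theta_1(p)v^3+\theta_2(p)v^4+v^{17/4}):p\in\mathbb R,\ v\ge0\}$$
and the objective $F(p,b)=(p,\,-p+b_3)$.

For small $A$, choose $\alpha$ as in the proof of Theorem 6.1. Then $\alpha^TF_A=c_1b_1+c_2b_2+(1+c_3)b_3$. Take $p^*$ with $\theta(p^*)=-(c_1,c_2)/(1+c_3)$, and put $x=(p^*,0)$. For $y\in S$ near $x$, the increment $\Delta=F_A(y)-F_A(x)$ satisfies
$$\alpha^T\Delta=(1+c_3)v^{17/4}+O(|p-p^*|^{1/2}v^3).\tag{6.2}$$

The right side is $o(\|y-x\|)$. So (C1) holds, and every critical $d$ has $F_A'd=0$ and a positive $b_1$-component. Along feasible points $x+td+o(t)$ we have $b_2\asymp t^{4/3}$ and, by (6.2), $\alpha^T\Delta=o(b_2)$. The first fact gives $T_2''(S,x,d)=\emptyset$. The second gives $\alpha^TF_A'z=0$ for all $z\in T_0''(S,x,d)$. Hence (C2′) and (C3) hold.

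By the intermediate value theorem, for each small $v>0$ there is $p=p^*+O(v^3)$ with $\Delta_1=0$. Then $\Delta_2>0$ by (6.2). Thus, for every small $A$, some point satisfies (C1), (C2′) and (C3) without being a local Pareto point.
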